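\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcounter{results}
\newenvironment{result}[1]{\refstepcounter{results}\par\medskip\noindent\textbf{Result \theresults~(#1)}: \itshape}{\par\medskip}
\newcommand{\Build}{\mathsf{Build}}
\newcommand{\Advance}{\mathsf{Advance}}
\newcommand{\CAS}{\mathrm{CAS}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Double-Word LL/SC from Single-Word CAS:\\ Deterministic Constant Time Requires Superlinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Load-Link/Store-Conditional (LL/SC) on values wider than a machine word is commonly simulated with single-word Compare-and-Swap (CAS). Blelloch and Wei showed that $P$ processes, each holding a constant number of links, can share $M$ such objects of constant width using constant time operations and $O(M+P^2)$ words. The known lower bounds left open whether $O(M+P)$ words are enough.

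We show that, for deterministic algorithms, they are not. Consider a deterministic linearizable implementation of $P$ double-word LL/SC objects, with the usual operation for clearing a link, from single-word read, write and CAS on words of at least $\log P$ bits. If every operation takes at most a constant number $t$ of steps, then the implementation uses $\Omega(P\log^{(2t+1)}P)$ shared words, where $\log^{(i)}$ is the $i$-fold iterated logarithm. If it uses $O(P)$ shared words, then its worst-case time is $\Omega(\log^* P)$. The same bounds hold for $P$ double-word single-writer registers.

The bounds allow arbitrarily wide words, unlimited local memory and any encoding of the values. To prove them, we keep a large family of potential readers hidden while the writers push random values through memory between the readers' steps.
\end{abstract}

\section{Introduction}

Concurrent algorithms often need to read or update two words as a unit, such as a pointer and a counter. When only single-word atomic instructions are available, these objects have to be simulated, and every algorithm built on them inherits the cost of the simulation. Blelloch and Wei~\cite{BW} gave a simulation with optimal time. From pointer-width read, write and CAS, they implement $M$ LL/SC objects of $L$ words each, for $P$ processes with $k$ outstanding LL operations each, in $O(L)$ time and $\Theta((M+kP^2)L)$ space. The term $ML$ is needed to hold the values. The other term pays for old buffers that a slow reader might still be using.

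At most $P$ values are being read at any moment, so it is natural to hope for $O((M+kP)L)$ space. Several closely related problems do have linear-space solutions (Section~\ref{sec:related}). In this paper we show that no deterministic constant time algorithm reaches this bound, already for $L=2$ and $k=1$.

In the results below, time is the worst-case number of shared memory steps and space is the number of shared words. Local computation and local memory are free. As in~\cite{BW,Moir,BHW}, a process can give up a link with a Clear-Link (CL) operation. Logarithms are base 2, and a bound involving $\log^{(i)}P$ is asserted when this quantity is defined and positive.

\begin{result}{Time-Space Tradeoff}\label{res:main}
There is a constant $\alpha$ for which the following holds. Take a deterministic linearizable implementation of $M\ge P$ LL/SC objects on values of $L\ge2$ words, for $P$ processes with at most one outstanding LL each, such that:
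\begin{enumerate}[nosep]
\item it uses $S$ shared words of $W\ge\log P$ bits, accessed by single-word read, write and CAS,
\item LL takes at most $t$ steps,
\item LL, SC and CL take at most $u$ steps each.
\end{enumerate}
Then $u\cdot S\ \ge\ 2^{-\alpha t^2}\,P\log^{(2t+1)}P$.
\end{result}

Setting $M=P$ shows that the additive $P^2$ of Blelloch and Wei cannot be lowered to $O(P)$.

\begin{result}{Constant Time or Linear Space}\label{res:linear}
For implementations as in Result~\ref{res:main} with $M=P$ and $L=2$:
\begin{enumerate}[nosep]
\item $O(1)$ time per operation requires $\omega(P)$ space,
\item $O(P)$ space requires some operation to take $(\frac12-o(1))\log^*P$ steps.
\end{enumerate}
\end{result}

The obstacle is reading a value that does not fit in a word, and it remains when there is no conditional update at all.

\begin{result}{Single-Writer Registers}\label{res:reg}
Results~\ref{res:main} and~\ref{res:linear} also hold, in the same model, for deterministic implementations of $P$ double-word registers, each written by a different single process and readable by all. Here $t$ bounds the steps of a read and $u$ bounds the steps of both operations. The registers only need to be regular.
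\end{result}

We do not assume that a value is kept in a buffer. An algorithm may split values, combine different values by coding, and let any process help any other. For constant $u$, the executions we use have $O(P\log P)$ steps, so the bound also applies to algorithms whose sequence numbers are assumed never to overflow.

The proof has two parts. In Section~\ref{sec:hide} we show that if memory is small, then an adversary can lead many potential readers through an entire LL without any other process noticing them. In Section~\ref{sec:info} we show that these readers learn too little to name a value they are allowed to return. Section~\ref{sec:final} puts the parts together.

\section{Related Work}\label{sec:related}

\textbf{LL/SC from CAS.} Table~\ref{tab} lists the closest results. Linear space has been achieved when a value and a sequence number share a word~\cite{Moir}, and by a lock-free algorithm~\cite{DHLM}. Bencivenga, Habashi and Woelfel~\cite{BHW} recently obtained $O(M+kP)$ space and constant expected time against a weak adaptive adversary. They use fetch-and-add, and CAS objects that hold a value together with a bounded tag. The constant time algorithms for many multi-word objects~\cite{JP,BW} have an additive term quadratic in $P$.

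\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Work} & \textbf{Setting} & \textbf{Time} & \textbf{Space}\\\hline
Moir~\cite{Moir} & value and unbounded tag in a word & $O(1)$ & $O(M+P)$\\\hline
Doherty et al.~\cite{DHLM} & one-word values & lock-free & $O(M+P)$\\\hline
Bencivenga et al.~\cite{BHW} & value and tag in a word, fetch-and-add & $O(1)$ expected & $O(M+P)$\\\hline
Jayanti and Petrovic~\cite{JP} & $L$-word values, unbounded tags & $O(L)$ & $O((M+P^2)L)$\\\hline
Blelloch and Wei~\cite{BW} & $L$-word values & $O(L)$ & $O((M+P^2)L)$\\\hline\hline
Aghazadeh and Woelfel~\cite{AW} & one object, bounded words & $t$ & $\Omega(P/t)$\\\hline
\textbf{This paper} & two-word values, $M=P$, deterministic & $t=O(1)$ & $\Omega(P\log^{(2t+1)}P)$\\\hline
\end{tabular}
\caption{Upper bounds (top) and lower bounds (bottom) for $M$ LL/SC objects, with $k$ constant.}\label{tab}
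\end{table}

\textbf{Space lower bounds.} The closest lower bound is the tradeoff of Aghazadeh and Woelfel~\cite{AW}, who show that time multiplied by space is $\Omega(P)$ for one LL/SC object built from bounded CAS objects and registers. For one multi-word register built from single-writer registers, Wei and Yavari~\cite{WY} prove tight space bounds, which are at most linear in $P+L$ when readers may write. Berger, Keidar and Spiegelman~\cite{BKS} bound the space of algorithms whose reads must collect several pieces of a single write. Jafarizadeh~\cite{Jaf} counts the buffers needed by algorithms that publish a buffer directly with a CAS. For values of constant width and readers that may write, none of these bounds exceeds $O(M+P)$, and we know of no earlier bound that does.

\textbf{Techniques.} Concealing a write behind another write goes back to Burns and Lynch~\cite{BL}, and Fich, Hendler and Shavit~\cite{FHS} exploit the invisibility of a failed CAS. The separate treatment of crowded and uncrowded cells follows lower bounds for mutual exclusion~\cite{AK}. Keeping processes away from a shrinking set of cells is the idea behind the Write-All lower bound~\cite{BKRS}. Using the chain rule to find an instance about which a short message says little is standard in round elimination~\cite{SV}, and storage bounds that permit coding are known for message passing~\cite{CWL}. We combine these ideas in a recursion that maintains many more potential reads than there are processes, and that decides only in retrospect which of them took place.

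\section{Preliminaries}\label{sec:prelim}

There are $P$ asynchronous deterministic processes and a fixed set of $S$ shared \emph{cells} of $W\ge\log P$ bits. A \emph{step} is a read, a write or a CAS on one cell. The step $\CAS(c,v,v')$ returns the content of $c$, and replaces it by $v'$ if it equals $v$. This also covers a CAS that only reports success or failure. A write or a successful CAS is said to \emph{put} its new value in the cell. A \emph{configuration} consists of the contents of the cells and the local states of the processes. An \emph{execution} is a legal sequence of invocations and steps from the initial configuration. An operation returns with its last step, and we may assume that it takes at least one step.

An LL returns the value of an object and links the caller to it. An SC by a linked process succeeds, and sets the value, exactly when no SC on that object has succeeded since the caller's LL. An LL is \emph{outstanding} until the caller performs an SC or a CL on the object. Correctness means linearizability~\cite{HW}.

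\textbf{Loads and stores.} Let $n=\lfloor P/2\rfloor$. We use $n$ \emph{writers}, $n$ \emph{readers} and $n$ objects, and only the first two words of each value. Writer $x$ only performs \emph{stores} on object $x$, where a store is an LL followed by an SC. No other process performs an SC on $x$, so the SC succeeds. Readers only perform \emph{loads}, where a load is an LL followed by a CL. For Result~\ref{res:reg}, a store is a write, and both ``load'' and ``LL'' mean a read. In either case a load or store takes at most $2u$ steps. The only correctness property that we use is the following one, which is the definition of regularity.

\begin{observation}\label{obs:regular}
If a reader invokes an LL on $x$ after some store on $x$ has completed, then the LL returns the value of that store or of a later store on $x$.
\end{observation}

In particular, $S\ge2n$. If every writer stores an arbitrary value, then a reader that has not yet moved can recover all $2nW$ bits from the cells.

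\textbf{Probability.} All our random variables take finitely many values. We write $I(\cdot\,;\cdot)$ for mutual information and use the chain rule and the data processing inequality~\cite{CT}. We also use the Chernoff bounds for a sum $Y$ of independent indicators: $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ if $\E Y\ge\mu$, and $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ if $\E Y\le\mu$.

\section{Hiding Readers}\label{sec:hide}

One step shows a reader at most $W$ bits of a $2W$-bit value. If the writers pass much more than $S$ words of random data through memory before its next step, then memory cannot retain most of those values. An algorithm defends itself by having the reader modify a cell, so that others keep its value or help it.

We neutralize these modifications in two ways. When many potential readers modify the same cell, we let one of them really do so and conceal the others behind it. When they modify different cells, we keep the running processes away from some of those cells and give up on the readers that used the rest. The second method loses a constant fraction of the readers in every round, so each stage of the construction needs exponentially more rounds than the previous one. This is the source of the iterated logarithm.

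\subsection{Parameters}

The construction has $d=2t$ stages. Let
\[
q=3^{-(t+2)},\qquad Q=48(t+1)/q,\qquad \eta=\tfrac12(3Q)^{-d},\qquad \lambda=\lfloor\log n\rfloor .
\]
Set $m_0=\lceil n/2\rceil$, $T_0=36u$, $g_d=\lambda^4$ and $\ell_d=1$. For $0\le j<d$, set
\begin{align*}
K_j&=\lceil 4dS/(\eta m_j)\rceil, & T_{j+1}&=K_jT_j+1, & s_j&=Q^{T_{j+1}+3},\\
m_{j+1}&=\lceil m_j/(Qs_j)\rceil, & g_j&=g_{j+1}^3, & \ell_j&=2s_j\ell_{j+1}.
\end{align*}
Informally, stage $j$ takes $T_j$ rounds and produces $m_j$ groups of $g_j$ hidden readers. Stage $j+1$ repeats it $K_j$ times and keeps about a $1/s_j$ fraction of the groups from one repetition. The numbers $\ell_j$ are used in Section~\ref{sec:info}.

\begin{lemma}\label{lem:param}
For a large enough absolute constant $\alpha$, if $uS<2^{-\alpha t^2}P\log^{(d+1)}P$, then $Q^{5T_d}\le\lambda$.
\end{lemma}

\begin{proof}
Since $S\ge m_j$, we have $K_j\ge2$ and $T_{j+1}\ge2T_j$. Therefore
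\begin{equation}\label{eq:prod}
\frac{m_0}{m_j}\le\prod_{i<j}Qs_i=Q^{\sum_{i=1}^{j}(T_i+4)}\le Q^{4T_j}.
\end{equation}
It follows that $K_j\le K_0Q^{4T_j}$. For $j\ge1$ we have $K_0\le T_j$, so $T_{j+1}\le T_j^2Q^{4T_j}+1\le Q^{5T_j}$. Hence the numbers $y_j=6T_j\log Q$ satisfy $y_{j+1}\le2^{y_j}$ for $j\ge1$.

Since $1/\eta=2^{O(t^2)}$, we can fix $\alpha$ so that $y_1\le2^{\alpha t^2}uS/P$. The hypothesis then gives $y_1\le\log^{(d+1)}P$, and so $y_d\le\log\log P$. This says that $Q^{6T_d}\le\log P$, which implies $Q^{5T_d}\le(\log P)/Q\le\lambda$.
\end{proof}

From here on we assume, for contradiction, that $Q^{5T_d}\le\lambda$. Then $\lambda>2^{1000}$. Each of $4/\eta$, $S/n$ and $3^d$ is at most $K_0\le T_d\le\log\lambda$, and so $g_0=\lambda^{4\cdot3^d}\le\lambda^{4\log\lambda}$. Together with~\eqref{eq:prod}, this gives
\begin{equation}\label{eq:small}
T_d,\ \ 2Q^{T_d+2},\ \ s_j,\ \ \ell_j,\ \ m_0/m_j,\ \ 4/\eta,\ \ S/n\ \le\ \lambda,
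\qquad\quad \lambda^2g_0\le2^{\lambda/2}.
\end{equation}
Recall also that $2^\lambda\le n<2^{\lambda+1}$ and $W\ge\lambda$.

\subsection{Ghosts and Scripts}

A \emph{ghost} is an LL that a certain reader might be performing on a certain object. Many ghosts may have the same reader. The \emph{state} of a ghost consists of its reader and object, a local state of the reader, a set of at most $t$ \emph{marked} cells with a \emph{private value} for each, and a flag that says whether it is \emph{waiting}. A ghost is \emph{finished} if its LL has returned, and then its state includes the returned value.

We call readers and cells \emph{resources}. The \emph{footprint} of a ghost consists of its reader and its marked cells, so it has at most $t+1$ resources. A set of ghosts is \emph{disjoint} if their footprints are pairwise disjoint.

A \emph{script} is a set of ghosts together with a sequence of invocations and steps, with their responses. Each event of the sequence is either \emph{real} or belongs to one ghost.

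\begin{definition}
A script is \emph{consistent} if it has the following properties.
\begin{enumerate}[label=(C\arabic*),nosep]
\item The real events form an execution. We write $C$ for its last configuration. The reader of each ghost is idle in this execution when the ghost is invoked, and has no real event afterwards.
\item For every disjoint set $D$ of ghosts, the real events and the events of $D$, in the order of the script, form an execution. Its last configuration is obtained from $C$ by giving each reader of $D$ the local state of its ghost and each cell marked in $D$ its private value.
\item The next step of a waiting ghost is some $\CAS(c,v,v')$, and a real step after the ghost's last event has put a value other than $v$ in $c$.
\end{enumerate}
\end{definition}

Deleting a ghost with its events preserves consistency. So does \emph{realizing} a disjoint set $D$, which means deleting all other ghosts whose footprints meet a footprint of $D$ and declaring the events of $D$ to be real. Indeed, if $D'$ is a disjoint set of remaining ghosts, then $D\cup D'$ was disjoint before.

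\begin{definition}\label{def:batch}
A \emph{group} is a disjoint set of ghosts with the same object. A \emph{batch of order $j$} consists of $m_j$ groups, with distinct objects and $g_j$ ghosts each, such that:
\begin{enumerate}[label=(B\arabic*),nosep]
\item every resource lies in the footprints of at most $Qg_j$ ghosts of the batch,
\item every unfinished ghost satisfies $2r+w\ge j$, where $r$ is the number of steps it has taken, and $w$ is $1$ if it is waiting and $0$ otherwise.
\end{enumerate}
\end{definition}

\subsection{Construction of Batches}

We describe a procedure $\Build_j$ that adds a batch of order $j$ to a consistent script. The ghosts present when it is called are divided into \emph{protected} groups. The procedure may delete some of these ghosts, but it never changes their states. We only consider calls that occur within one call of $\Build_d$ on the empty script. Every choice that is not declared random is made by a fixed deterministic rule. Section~\ref{sec:correct} shows that the required choices exist.

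A \emph{coloring} gives each resource one of the colors $0,1,2$. \emph{Applying} it deletes every protected ghost whose footprint is not entirely of color $0$. The coloring is \emph{gentle} if every protected group keeps at least a $1/Q$ fraction of its ghosts.

In a \emph{round} for a set $A$ of processes, we apply a gentle coloring under which at least $|A|/3$ of them have their next step on a cell of nonzero color. Each of those processes then takes one real step, preceded by an invocation if the step begins an operation.

\medskip\noindent\textbf{Procedure $\Build_0$.}
\begin{enumerate}[nosep]
\item While more than $n/2$ readers have a real load in progress, run a round for those readers. Then select $m_0$ idle readers $\rho_0,\dots,\rho_{m_0-1}$.
\item Draw independent, uniformly random $2W$-bit values $U_1,\dots,U_n$. The task of writer $x$ is to finish its pending store, if any, and then to store $U_x$. While more than $n/2$ writers have not completed their tasks, run a round for those writers. A value whose store has not begun by then is discarded.
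\item Select $m_0$ objects $x$ whose store of $U_x$ is complete. For each, create a group by appending one ghost invocation of LL on $x$ for each reader $\rho_{(x+i)\bmod m_0}$, $0\le i<g_0$. Return these groups.
\end{enumerate}

\medskip
For the recursive case, let $f=Qg_{j+1}$. The \emph{snapshot} of a script records, for every cell, its value in $C$ and the last different value that it held in the real execution (or a default if there is none). It has $2SW$ bits. The \emph{target} of a ghost is the cell of its next step, or some fixed cell if the ghost is finished. A \emph{flower} is a set of $f$ ghosts from one group whose targets are all equal or all distinct.

\medskip\noindent\textbf{Procedure $\Build_{j+1}$.}
\begin{enumerate}[nosep]
\item Call $\Build_j$ a total of $K_j$ times, protecting the groups returned by each call during the later calls. Let $R_i$ be the random choices of the $i$th call, and let $Z$ be the snapshot after the last call.
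\item Keep the batch of call $i^*$ and delete the other new batches. Here $i^*$ is an index that depends only on the script and protected groups at the start of this procedure, and that satisfies
\begin{equation}\label{eq:forget}
I(R_{i^*};Z\mid R_{<i^*})\le 2SW/K_j .
\end{equation}
\item Select one flower in each group of the kept batch. Divide these flowers into $s_j$ \emph{parts}, so that every part has at least $m_j/(2s_j)$ flowers and no resource lies in more than $g_{j+1}$ footprints of one part.
\item Draw a uniformly random $a\in\{1,\dots,s_j\}$. Delete all ghosts of the kept batch outside part $a$, and return the result of $\Advance$ on part $a$.
\end{enumerate}

\medskip
It remains to describe $\Advance$. Suppose that the part has $m$ flowers. A cell is \emph{popular} if it is the target of at least $f$ of their $mf$ ghosts. Under a coloring, a ghost is \emph{ready} if its footprint is entirely of color $1$, and its target either lies in its footprint or has color $2$.

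There are three \emph{kinds} of ghosts. Consider a ghost that is neither finished nor waiting and whose target $c$ lies outside its footprint. It is \emph{writing} if its next step is a write. It is \emph{swapping} if its next step is $\CAS(c,v,v')$, where $v$ is the value of $c$ in $C$ and $v'\ne v$. Every ghost that is neither writing nor swapping is \emph{quiet}.

\medskip\noindent\textbf{Procedure $\Advance$.}
\begin{enumerate}[nosep]
\item Apply a gentle coloring under which at least $qmf/2$ ghosts of the part are ready. Keep the ready ghosts of the kind that is most frequent among them, and delete the rest of the part.
\item If that kind is quiet, treat each kept ghost as follows.
 \begin{enumerate}[nosep]
 \item A finished ghost does nothing.
 \item A waiting ghost with next step $\CAS(c,v,v')$ takes this step in the past, immediately after the last real step that put a value other than $v$ in $c$. It stops waiting.
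 \item Any other ghost appends its next step. The step acts on its private value if it has marked the target, and on the value in $C$ otherwise.
 \end{enumerate}
\item If that kind is writing or swapping, select a maximal disjoint set of kept ghosts whose targets are popular and distinct. Call them \emph{decoys} and realize them. Then do the following.
 \begin{enumerate}[nosep]
 \item For a writing decoy with target $c$, append the writes of all remaining kept ghosts with target $c$, and then append the decoy's write as a real step.
 \item For a swapping decoy with target $c$, append its CAS as a real step. All remaining kept ghosts with target $c$ become waiting.
 \item Every remaining kept ghost whose target is not that of a decoy appends its step and marks its target. The private value is the value that the step puts there.
 \end{enumerate}
\item Return $g_{j+1}$ remaining ghosts from each of $m_{j+1}$ flowers, and delete the rest of the part.
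\end{enumerate}

\medskip
A waiting ghost could fail its CAS directly after the decoy's. It would then receive a word chosen by the decoy, which might be the half of the value that it lacks. Postponing the CAS makes its response a function of the next snapshot.

\begin{observation}\label{obs:next}
Suppose that a ghost enters $\Advance$ in state $\sigma$ and is returned. Given $\sigma$ and $Z$, there are at most $2$ possibilities for its new state. Given $\sigma$ alone, there are at most $2^{W+1}$.
\end{observation}

To see this, note that $\sigma$ and $Z$ determine the kind of the ghost, and also the new state of a quiet ghost. In case 2(b), the response is the current value of $c$ if that differs from $v$, and the last different value otherwise. A writing or swapping ghost has two possible outcomes, depending on whether a decoy shares its target. Without $Z$, there are at most $2^W$ quiet outcomes, one for each response, and at most two others.

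\subsection{Correctness Proof}\label{sec:correct}

We first show that the colorings and the parts exist.

\begin{claim}\label{clm:color}
Suppose that there are at most $\lambda n$ protected groups, each with at least $\lambda^3$ ghosts. Take any nonempty finite family of events, each of which has probability at least $p\ge q$ under a uniformly random coloring. Then some gentle coloring makes at least a $p/2$ fraction of the events hold.
\end{claim}

\begin{proof}
The fraction of events that hold is at most $1$ and has mean at least $p$. So it is at least $p/2$ with probability at least $p/2\ge1/\lambda$.

The footprints in a group are disjoint, so its ghosts survive independently, each with probability at least $q$. The probability that less than a $q/2$ fraction survive is at most $e^{-q\lambda^3/8}\le e^{-\lambda^2}$. As $q/2\ge1/Q$, the coloring fails to be gentle with probability at most $\lambda ne^{-\lambda^2}<1/\lambda$.
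\end{proof}

\begin{claim}\label{clm:split}
Suppose that every group of a batch of order $j$ has kept at least $g_j/Q^{T_{j+1}}$ ghosts. Then step 3 of $\Build_{j+1}$ can be carried out.
\end{claim}

\begin{proof}
Consider a group with $h$ ghosts. By~\eqref{eq:small}, $h\ge g_{j+1}^3/Q^{T_d}\ge2f^2$. Any $f^2$ of its ghosts contain a flower, so we can greedily find at least $h/(2f)$ flowers with no ghost in common. Independently for each group, select one of these flowers and one of the $s_j$ parts uniformly at random.

Fix a part and a resource. The resource lies in at most $Qg_j$ footprints of the batch, and in at most one per group. So the number of footprints of the part that contain it is a sum of independent indicators, with mean at most
\[
Qg_j\cdot\frac{2fQ^{T_{j+1}}}{g_j}\cdot\frac1{s_j}=\frac{2g_{j+1}}{Q}\le\frac{g_{j+1}}2 .
\]
This number exceeds $g_{j+1}$ with probability at most $e^{-g_{j+1}/6}\le e^{-\lambda^2}$.

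The number of flowers in a part has mean $m_j/s_j\ge m_0/\lambda^2\ge8\lambda^2$, so it falls below half its mean with probability at most $e^{-\lambda^2}$. There are $s_j(S+n+1)\le3\lambda^2n<e^{\lambda^2}$ bad events in total, so some outcome avoids them all.
\end{proof}

The next two claims concern $\Advance$. They assume that it is run on one of these parts and that the coloring in its first step exists.

\begin{claim}\label{clm:consistent}
$\Advance$ preserves consistency.
\end{claim}

\begin{proof}
After step 1, protected footprints have color $0$ and kept footprints have color $1$. A target outside its ghost's own footprint has color $2$, so no ghost has marked it, and it has the same value at the end of every execution in (C2). Footprints only grow, so a set that is disjoint after $\Advance$ was disjoint before. Fix such a set $D$, and consider its execution.

In case 2(b), the inserted CAS finds the value just put there by a real step. So it fails with the same response for every $D$, and it affects no other process. By (C3) and (C1), it follows all other events of its reader. In case 2(c), a step on a marked cell is the only new step of $D$ appended on that cell. A step on an unmarked cell finds its value in $C$ and leaves it unchanged, because the ghost is quiet.

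In step 3, realizing the decoys changes only resources of color $1$. It therefore deletes no protected ghost and changes no target. In case 3(a), the writes of $D$ have no responses and are overwritten before anything reads $c$. In case 3(b), the decoy and the waiting ghosts all expect the value $v$ of $c$ in $C$. The decoy puts a different value there, which establishes (C3). In case 3(c), all ghosts that access the cell mark it, so at most one of them is in $D$, and no real step accesses it. Thus (C2) holds in every case. Finally, no remaining ghost has the reader of a decoy, so (C1) holds.
\end{proof}

\begin{claim}\label{clm:batch}
Step 4 of $\Advance$ can be carried out, and it returns a batch of order $j+1$.
\end{claim}

\begin{proof}
Step 1 keeps at least $qmf/6$ ghosts. There are at most $m$ popular cells and hence at most $m$ decoys. Realizing them removes at most $m(t+1)g_{j+1}=qmf/48$ ghosts, counting the decoys themselves. So at least $qmf/12$ ghosts remain. A flower has at most $f$ ghosts, so at least $qm/24$ flowers retain at least $qf/24$ each. This suffices, since $qf/24\ge g_{j+1}$ and $qm/24\ge qm_j/(48s_j)\ge m_j/(Qs_j)$.

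By the maximality of the set of decoys, every remaining ghost with a popular target shares that target with a decoy. So case 3(c) marks only unpopular cells. The common target of a flower with equal targets is popular, so two ghosts of one flower never mark the same new cell. New marks have color $2$ and old footprints have color $1$. Hence every returned group is disjoint.

A resource of color $1$ lies in at most $g_{j+1}$ footprints, and a newly marked cell lies in fewer than $f=Qg_{j+1}$. This gives (B1). Every unfinished ghost either takes a step or starts waiting, so $2r+w$ grows by at least one. This gives (B2).
\end{proof}

\begin{lemma}\label{lem:build}
For all outcomes of the random choices, each call of $\Build_j$ can be carried out, applies at most $T_j$ colorings, preserves consistency and returns a batch of order $j$.
\end{lemma}

\begin{proof}
We use induction over the instructions executed by $\Build_d$.

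A round of $\Build_0$ performs more than $n/6$ steps. The readers need at most $2un$ steps and the writers at most $4un$, so there are at most $36u=T_0$ rounds. $\Advance$ applies one coloring, so $\Build_{j+1}$ applies at most $K_jT_j+1=T_{j+1}$. In total there are at most $T_d$ colorings and at most $\prod_jK_j\le T_d\le\lambda$ calls of $\Build_0$. Thus there are never more than $\lambda n$ protected groups, and each has at least $g_d/Q^{T_d}\ge\lambda^3$ ghosts. Claim~\ref{clm:color} supplies the coloring of a round with $p=2/3$, and the coloring of $\Advance$ with $p=q$.

A step in a round accesses a cell that no ghost has marked. It is taken by a writer or by a reader with a real load in progress, and by (C1) such a process is not the reader of any ghost. So rounds preserve consistency, and so do ghost invocations by idle readers. The groups created by $\Build_0$ are disjoint because $g_0\le m_0$. Each reader is used at most $2g_0$ times because $n\le2m_0$. Hence they form a batch of order $0$.

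In $\Build_{j+1}$, the calls in step 1 do not depend on $i^*$. By the chain rule, $\sum_iI(R_i;Z\mid R_{<i})$ is at most the entropy of $Z$, which is at most $2SW$. So some index satisfies~\eqref{eq:forget}. The kept batch has been through at most $T_{j+1}$ gentle colorings, and Claims~\ref{clm:split}, \ref{clm:consistent} and~\ref{clm:batch} complete the proof.
\end{proof}

\section{What Hidden Readers Know}\label{sec:info}

We now show that the ghosts of a batch do not know enough to return a correct value. Bounding what each ghost knows by itself would not survive the induction, because a ghost could hold an encrypted word and read the key at a later step. We therefore prove that the ghosts remain ignorant even when they are all given the same short piece of advice.

\subsection{Guessers}

Every group returned by $\Build_j$ descends from a group created by some call of $\Build_0$. A value is \emph{eligible} for the group if it was drawn for the group's object in that call of $\Build_0$ or in a later one, before $\Build_j$ returns.

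\begin{definition}
An \emph{$\ell$-guesser} is a function $\Phi$ that maps each ghost state to a set of at most $\ell$ values. It \emph{solves} a group if $\Phi(\sigma)$ contains an eligible value for the state $\sigma$ of some ghost in the group.
\end{definition}

Only finitely many ghost states can occur. A guesser may be random and correlated with the choices made by $\Build_j$. Its mutual information with those choices measures the amount of advice.

\begin{lemma}\label{lem:info}
Fix the script and protected groups at the start of a call of $\Build_j$, and let $R$ be the random choices of the call. Let $\Phi$ be any random $\ell_j$-guesser, jointly distributed with $R$. The expected number of returned groups that $\Phi$ solves is at most
\[
\delta_jm_j+2(j+1)\,\frac{I(R;\Phi)}{W},\qquad\text{where }\delta_j=(3Q)^j\eta .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:info}}

We start with a bound on guessing fresh values. It is an instance of the Donsker--Varadhan inequality, and we include the short proof.

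\begin{claim}\label{clm:guess}
Let $U$ be a collection of independent uniform $2W$-bit values, divided into $m$ blocks of at most $\lambda$ values. Let $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ be random sets, jointly distributed with $U$, of size at most $\lambda g_02^W$ each. Let $N$ be the number of indices $x$ such that $\Lambda_x$ contains a value of block $x$. Then $\E N\le2(I(U;\Lambda)+m)/W$.
\end{claim}

\begin{proof}
Let $\mu$ be the joint distribution of $(U,\Lambda)$ and let $\nu$ be the product of its marginals. Under $\nu$ and given $\Lambda$, the $m$ events counted by $N$ are independent. By~\eqref{eq:small}, each has probability at most $\lambda^2g_02^{-W}\le2^{-W/2}$. So $\E_\nu 2^{NW/2}\le2^m$. By Jensen's inequality,
\[
\tfrac W2\,\E_\mu N-I(U;\Lambda)=\E_\mu\log\Big(2^{NW/2}\,\frac{\nu(U,\Lambda)}{\mu(U,\Lambda)}\Big)\le\log\E_\nu2^{NW/2}\le m.\qedhere
\]
\end{proof}

We prove the lemma by induction on $j$.

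\textbf{Base case.} Here $R=(U_1,\dots,U_n)$. The readers $\rho_i$ are selected before these values are drawn, and they take no step afterwards. So for each of the $n$ objects $x$, the states of the $g_0$ ghosts that may be created for $x$ are fixed in advance. Let $\Lambda_x$ be the union of $\Phi(\sigma)$ over these states. It is a function of $\Phi$ and has size at most $g_0\ell_0\le\lambda g_0$. By Claim~\ref{clm:guess}, the expected number of solved groups is at most $2I(R;\Phi)/W+2n/W$. By~\eqref{eq:small}, $2n/W\le4m_0/\lambda\le\eta m_0$.

\textbf{Inductive step.} Consider $\Build_{j+1}$ and an $\ell_{j+1}$-guesser $\Phi$. Write $s=s_j$ and $\Delta=I(R;\Phi)$. We have $R=(R',a)$, where $R'=(R_1,\dots,R_{K_j})$. The variables $R_1,\dots,R_{K_j},a$ are independent, since the number and the ranges of the random choices in each call are fixed.

We first make one copy of the advice for each part. Let $\vec\Phi=(\Phi_1,\dots,\Phi_s)$ be independent given $R'$, with $\Phi_b$ distributed as $\Phi$ given $R'$ and $a=b$. The entropy of $\vec\Phi$ is at most the sum of the entropies of the $\Phi_b$, and the entropies given $R'$ add up exactly. Therefore
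\begin{equation}\label{eq:copies}
I(R';\vec\Phi)\le\sum_{b=1}^sI(R';\Phi_b)=s\,I(R';\Phi\mid a)\le s\Delta .
\end{equation}

Each group of the kept batch has its flower in exactly one part $b$. Say that the group \emph{wins} if, for $a=b$, a subset of it is returned and is solved by $\Phi_b$. The expected number of groups that $\Phi$ solves is $1/s$ times the expected number of winning groups. A group wins either with an \emph{old} value, drawn during call $i^*$, or with a \emph{new} value, drawn during a later call. We bound the two cases separately.

\textbf{Old values.} Let $\Psi(\sigma)$ be the union of $\Phi_b(\sigma')$ over all $b$ and over the at most two states $\sigma'$ that can follow $\sigma$ given $Z$ (Observation~\ref{obs:next}). Then $\Psi$ is an $\ell_j$-guesser, because $2s\ell_{j+1}=\ell_j$, and it is a function of $(Z,\vec\Phi)$. Ghosts do not change state between the end of call $i^*$ and the start of $\Advance$. So if a group wins with an old value, then $\Psi$ solves it as a group returned by call $i^*$.

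Since $Z$ is a function of $R'$, the chain rule, \eqref{eq:forget} and~\eqref{eq:copies} give
\[
I(R_{i^*};\Psi\mid R_{<i^*})\le I(R_{i^*};Z\mid R_{<i^*})+I(R_{i^*};\vec\Phi\mid Z,R_{<i^*})\le\frac{2SW}{K_j}+s\Delta .
\]
Fixing $R_{<i^*}$ fixes the script and protected groups at the start of call $i^*$. We apply the induction hypothesis for each value of $R_{<i^*}$ and average. As $4(j+1)S/K_j\le\eta m_j$, the expected number of groups that win with an old value is at most
\[
(\delta_j+\eta)\,m_j+2(j+1)\,s\Delta/W .
\]

\textbf{New values.} Fix $R_{\le i^*}$. This fixes the batch returned by call $i^*$, including its $m_j$ distinct objects and the states of its ghosts. The later calls draw at most $\lambda$ values for each object, and these values are still independent and uniform.

For the group with object $x$, let $\Lambda_x$ be the union of $\Phi_b(\sigma')$ over all $b$, all ghosts of the group, and all of the at most $2^{W+1}$ states $\sigma'$ that can follow the ghost's state. This set is a function of $\vec\Phi$, and its size is at most $sg_j2^{W+1}\ell_{j+1}=g_j\ell_j2^W\le\lambda g_02^W$. If the group wins with a new value, then that value is in $\Lambda_x$. We apply Claim~\ref{clm:guess} and average over $R_{\le i^*}$. By~\eqref{eq:copies} and~\eqref{eq:small}, the expected number of groups that win with a new value is at most
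\[
\frac2W\Big(I(R_{>i^*};\vec\Phi\mid R_{\le i^*})+m_j\Big)\le 2s\Delta/W+\eta m_j .
\]

\textbf{Total.} Adding the two bounds and dividing by $s$, we find that the expected number of groups solved by $\Phi$ is at most
\[
(\delta_j+2\eta)\,\frac{m_j}{s}+2(j+2)\,\frac{\Delta}{W}.
\]
Since $\eta\le\delta_j$ and $m_j/s\le Qm_{j+1}$, the first term is at most $3Q\delta_jm_{j+1}=\delta_{j+1}m_{j+1}$. This completes the induction.\qed

\section{Lower Bound for LL/SC from CAS}\label{sec:final}

\textbf{Proof of Result~\ref{res:main}.} Let $\alpha$ be the constant of Lemma~\ref{lem:param}, and suppose that the bound fails. Then $Q^{5T_d}\le\lambda$, so Sections~\ref{sec:hide} and~\ref{sec:info} apply. Run $\Build_d$ on the empty script. By Lemma~\ref{lem:build}, it returns a batch of order $d=2t$ with $m_d\ge1$ groups. By (B2), an unfinished ghost of this batch would have taken at least $t$ steps. Hence all of its ghosts are finished.

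Take any one of them, with object $x$. By (C2), its events and the real events form an execution. In that execution its LL is invoked after the completion of the store of $U_x$ from the call of $\Build_0$ that created it. Every later store on $x$ uses a value drawn for $x$ in a later call. By Observation~\ref{obs:regular}, the ghost has returned an eligible value.

Let $\Phi$ map each finished state to the set containing its returned value, and every other state to the empty set. This is a fixed $1$-guesser, so $I(R;\Phi)=0$, and it always solves all $m_d$ groups. By Lemma~\ref{lem:info}, it solves at most $\delta_dm_d=m_d/2$ groups in expectation. This is a contradiction.\qed

\textbf{Proof of Result~\ref{res:linear}.} The first part is Result~\ref{res:main} with $t$ and $u$ constant. For the second, suppose that $S\le\kappa P$ for a constant $\kappa$ and that every operation takes at most $t$ steps. Either $\log^*P\le2t+1$, or Result~\ref{res:main} gives $\log^{(2t+1)}P\le\kappa t2^{\alpha t^2}$. In both cases $\log^*P\le2t+O(1+\log^*t)$, and so $t\ge(\frac12-o(1))\log^*P$.\qed

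\textbf{Proof of Result~\ref{res:reg}.} The arguments above use only the step bounds for loads and stores and Observation~\ref{obs:regular}, and each object is stored to by one writer. All of this holds for regular single-writer registers.\qed

\textbf{Length of the executions.} Each coloring is accompanied by at most $tn$ new real steps. So an execution containing the real events and one ghost has at most $tnT_d+t\le P\log P$ steps. The only other executions used are those that show $S\ge2n$, which have at most $4un$ steps. The implementation does not need to be correct on any longer execution.

\section{Conclusion and Discussion}

We have shown that deterministic double-word LL/SC from single-word read, write and CAS cannot have both constant time and $O(M+P)$ space. A superlinear additive term, as in the algorithm of Blelloch and Wei, is therefore necessary, and sequence numbers do not remove it.

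We have not determined the size of this term, and a wide gap remains between $P\log^{(2t+1)}P$ and $P^2$. It would be interesting to know whether $O(\log^*P)$ time is achievable in linear space. Our proof does not cover values that fit in one word, because a single step can then reveal a whole value. It does not cover fetch-and-add or swap, which cannot be concealed behind a decoy. It also says nothing about the expected time of randomized algorithms, since it decides in retrospect which reads took place.

\begin{thebibliography}{99}\small
\bibitem{AW} Z.~Aghazadeh and P.~Woelfel. On the time and space complexity of ABA prevention and detection. In \emph{PODC}, 2015.
\bibitem{AK} J.~H. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. \emph{Distributed Computing}, 15(4), 2002.
\bibitem{BHW} D.~Bencivenga, H.~Habashi, and P.~Woelfel. Efficient randomized LL/SC that preserves history independence. arXiv:2608.12946, 2026.
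\bibitem{BKS} A.~Berger, I.~Keidar, and A.~Spiegelman. Integrated bounds for disintegrated storage. In \emph{DISC}, 2018.
\bibitem{BW} G.~E. Blelloch and Y.~Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. In \emph{DISC}, 2020. arXiv:1911.09671.
\bibitem{BL} J.~E. Burns and N.~A. Lynch. Bounds on shared memory for mutual exclusion. \emph{Information and Computation}, 107(2), 1993.
\bibitem{BKRS} J.~F. Buss, P.~C. Kanellakis, P.~L. Ragde, and A.~A. Shvartsman. Parallel algorithms with processor failures and delays. \emph{Journal of Algorithms}, 20(1), 1996.
\bibitem{CWL} V.~R. Cadambe, Z.~Wang, and N.~Lynch. Information-theoretic lower bounds on the storage cost of shared memory emulation. In \emph{PODC}, 2016.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{DHLM} S.~Doherty, M.~Herlihy, V.~Luchangco, and M.~Moir. Bringing practical lock-free synchronization to 64-bit applications. In \emph{PODC}, 2004.
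\bibitem{FHS} F.~E. Fich, D.~Hendler, and N.~Shavit. On the inherent weakness of conditional primitives. \emph{Distributed Computing}, 18(4), 2006.
\bibitem{HW} M.~P. Herlihy and J.~M. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.
\bibitem{Jaf} I.~Jafarizadeh. What does a paused writer cost? Exact space bounds for direct CAS publication. arXiv:2612.32075, 2026.
\bibitem{JP} P.~Jayanti and S.~Petrovic. Efficiently implementing a large number of LL/SC objects. In \emph{OPODIS}, 2005.
\bibitem{Moir} M.~Moir. Practical implementations of non-blocking synchronization primitives. In \emph{PODC}, 1997.
\bibitem{SV} P.~Sen and S.~Venkatesh. Lower bounds for predecessor searching in the cell probe model. \emph{Journal of Computer and System Sciences}, 74(3), 2008.
\bibitem{WY} Y.~Wei and Y.~Yavari. Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.
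\end{thebibliography}

\end{document}
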